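# Universality and complexity of efficient frontiers under incomplete risk-preference information

Claude

*Autonomous unpublished manuscript*

**Abstract.** When risk-preferences are only known to belong to a class of utility functions, an asset can be ruled out if no efficient portfolio contains it. We determine the worst-case difficulty of recognizing such assets in markets with finitely many equally likely states, rational returns and no short sales. Deciding whether some efficient portfolio contains a given asset is NP-complete for second-order stochastic dominance (SSD). It is complete for the existential theory of the reals for third-order dominance (TSD) and for each fixed higher order. Under decreasing absolute risk aversion, it is decidable if and only if the theory of the real exponential field is decidable, a question posed by Tarski. For all these criteria it is NP-hard to distinguish an asset that no efficient portfolio contains from one that receives at least 99% of the capital in some efficient portfolio. Our construction also gives a universality theorem: every open semialgebraic set of positive asset proportions is, in some market, exactly the set of proportions found in the TSD-efficient portfolios that contain a further given asset.

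*Keywords:* Portfolio decision analysis; Stochastic dominance; Decreasing absolute risk aversion; Computational complexity

## 1. Introduction

Decision makers who allocate capital among risky assets can seldom state a utility function. They can often agree to qualitative properties of one, such as risk aversion, prudence or decreasing absolute risk aversion (DARA). Each property defines a dominance criterion and a frontier of efficient portfolios. Levy (1992) singled out the inability to find this frontier as the main drawback of stochastic dominance (SD) in finance.

Liesiö, Kallio, & Argyris (2023) showed what the frontier is useful for. It yields recommendations on individual assets that hold whatever the decision maker's exact utility function is. Their analysis turns on three questions: (i) is an asset contained in some efficient portfolio, (ii) how large can its weight be, and (iii) is it contained in all efficient portfolios? They address these questions with multi-objective optimization and report that about half of the assets in their data are never used. In their largest application, this conclusion rests on a finite sample of efficient portfolios. It is therefore important to know when such recommendations can be certified.

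Three lines of earlier work bear on this problem. First, Dybvig & Ross (1982) showed that the SSD-efficient set is a connected finite union of convex sets that need not be convex (see also Lizyayev, 2009). Second, there are many tests for the efficiency of a *given* portfolio (e.g., Post, 2003; Kuosmanen, 2004; Post & Kopa, 2013), and tests for DARA dominance (Vickson, 1975; Post, Fang, & Kopa, 2015). Third, the whole SSD frontier has been described by multi-objective linear programming (Roman, Darby-Dowman, & Mitra, 2006) and by mixed-integer linear constraints (Longarela, 2016). Liesiö et al. (2023) saw no clear way to extend the latter description to TSD.

To our knowledge, this literature does not determine the difficulty of questions (i)–(iii), or the range of shapes that frontiers beyond the second order can take. Optimization over general Pareto sets is known to be difficult (see Yamamoto, 2002). However, SD frontiers are special, because a single function of one variable evaluates the returns in all states.

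This paper settles the complexity of question (i) for SD of every fixed order $d\ge2$, and identifies the DARA case with a classical problem of logic. The results below concern markets with equally likely states, rational returns and no short sales. The class $\exists\mathbb R$ consists of the problems that reduce to solving polynomial inequalities over the reals.

| Preference information | Is the asset in some efficient portfolio? |
|---|---|
| Risk aversion (SSD) | NP-complete |
| TSD, or any fixed higher order | $\exists\mathbb R$-complete |
| Any class of prudent risk-averse utilities containing all sums of exponential utilities | $\exists\mathbb R$-hard |
| DARA | Decidable if and only if the real exponential field is |

Thus, stronger assumptions shrink the frontier but lead to harder classes of problems. For question (ii), we show under all these criteria that it is NP-hard to tell a largest weight of zero from one close to one. Question (iii) is coNP-complete for SSD, and its negation is $\exists\mathbb R$-hard for TSD. On the positive side, for a fixed number of assets and a fixed order $d\geq3$, the exact bounds on each weight can be computed in polynomial time.

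The results beyond SSD build on one construction, in which two near-copies of an asset make it inefficient unless the other weights satisfy a prescribed quadratic inequality. The construction also yields a universality theorem in the spirit of Mnëv's (1988) theorem on point configurations.

Section 2 sets up the model and Section 3 gives finite descriptions of the frontiers. Section 4 presents the construction and the universality theorem. Section 5 derives the complexity results and Section 6 discusses their implications. Longer proofs are in Appendix A.

## 2. Portfolio selection with a class of utility functions

A *market* has $n$ equally likely states and $m$ assets. Asset $j$ has a vector $r_j\in\mathbb R^n$ of positive returns, and these vectors are the columns of a matrix $r$. The feasible portfolios are $\Lambda=\{\lambda\ge0\mid\sum_j\lambda_j=1\}$, and $r^\lambda=r\lambda$. Functions are applied to vectors componentwise, $\mathbb Eu(x)=\frac1n\sum_iu(x_i)$, and $\|\cdot\|$ is the maximum norm.

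**Definition 1.** Let $U$ be a class of utility functions on $(0,\infty)$. We write $\tau\succeq_U\lambda$ if $\mathbb Eu(r^\tau)\ge\mathbb Eu(r^\lambda)$ for all $u\in U$. Portfolio $\lambda$ is *$U$-efficient*, written $\lambda\in\Lambda_E(U)$, if $\tau\succeq_U\lambda$ implies $\lambda\succeq_U\tau$ for every $\tau\in\Lambda$.

We use the following classes.

- $U^2$ consists of the non-decreasing concave functions.
- $U^3$ consists of the $u\in U^2$ that have a convex derivative.
- $U^{\rm DARA}$ consists of the $u\in U^2$ that have a positive, log-convex derivative.
- $U^{\exp}$ consists of the finite positive combinations of the functions $-\exp(-ax)$, $a>0$.
- For $d\ge4$, $U^d$ is the convex cone generated by $U^{\exp}$ and the functions $u^d_t$, $t>0$.

Here $u^d_t(x)=-\max\{t-x,0\}^{d-1}$. For each $d\ge2$, the relation $\succeq_{U^d}$ is $d$th-order SD, that is, it is determined by the functions $u_t^d$ alone. This is classical for $d=2,3$ (Hadar & Russell, 1969; Whitmore, 1970). For $d\geq4$ it holds because exponential utilities are mixtures of the $u^d_t$.

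**Definition 2.** A class $U$ is a *prudent class* if $U^{\exp}\subseteq U\subseteq U^3$.

Examples are $U^d$ for $d\ge3$, $U^{\rm DARA}$, and the utilities with completely monotone derivative (Caballé & Pomansky, 1996).

Suppose that $\tau\succeq_U\lambda$ and $r^\tau\ne r^\lambda$. Then the midpoint of $\tau$ and $\lambda$ is weakly preferred to $\lambda$ by every concave $u\in U$, and strictly by every strictly concave one. This gives the first statement below, and the other two follow from it.

**Lemma 1.** *Let $U^{\exp}\subseteq U\subseteq U'\subseteq U^2$.*

*(i) $\lambda\in\Lambda_E(U)$ if and only if $\tau\succeq_U\lambda$ implies $r^\tau=r^\lambda$.*

*(ii) $\Lambda_E(U)\subseteq\Lambda_E(U')$.*

*(iii) If $\lambda$ maximizes expected utility for some $u\in U$ that is strictly concave on the range of returns, then $\lambda\in\Lambda_E(U)$.*

Recall that $\lambda$ maximizes expected utility for a concave $u$ if and only if

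$$y^Tr_j=\max_l y^Tr_l\quad\text{whenever }\lambda_j>0,\tag{1}$$

where $y=u'(r^\lambda)$, or $y$ is a suitable vector of supergradients if $u$ has kinks.

An efficient portfolio need not be optimal for any strictly concave utility in the class. We therefore need a necessary condition that applies to all efficient portfolios. Call $\delta\in\mathbb R^n$ a *feasible direction* at $\lambda$ if $r^\lambda+t\delta\in r\Lambda$ for small $t>0$.

**Lemma 2.** *Let $U$ be $U^3$ or $U^{\rm DARA}$, let $\lambda\in\Lambda_E(U)$, and let $\delta_1,\dots,\delta_J$ be linearly independent feasible directions at $\lambda$. For every $\zeta>0$ there are $u\in U$ and $\tilde x$ with $\|\tilde x-r^\lambda\|\le\zeta$ such that $u'(\tilde x)^T\delta_j<0$ for all $j$.*

*Proof.* We may take $\zeta$ smaller than all returns. The set $\mathcal Y=\{u'(\tilde x)\mid u\in U,\ \|\tilde x-r^\lambda\|\le\zeta\}$ is a convex cone. Indeed, $U$ is a convex cone, and $u_1'(\tilde x_i)+u_2'(\hat x_i)$ lies between the values of the continuous function $(u_1+u_2)'$ at $r_i^\lambda\pm\zeta$.

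If the claim fails, the convex set $\{(y^T\delta_j)_j\mid y\in\mathcal Y\}$ can be separated from the open negative orthant. This gives a non-negative combination $\delta\neq0$ of the $\delta_j$ with $y^T\delta\ge0$ on $\mathcal Y$. For every $u\in U$, the function $t\mapsto\mathbb Eu(r^\lambda+t\delta)$ is then non-decreasing while $t\|\delta\|\le\zeta$. This contradicts Lemma 1(i). ∎

We study two decision problems whose input is a market with rational returns and one of its assets. Problem $\mathrm{Some}(U)$ asks whether the asset has positive weight in some $U$-efficient portfolio. Problem $\mathrm{All}(U)$ asks whether it has positive weight in all of them.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability over $\mathbb R$ of polynomial equations and inequalities with integer coefficients. It satisfies $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ (see Matoušek, 2014).

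## 3. Finite descriptions of the SD-efficient frontiers

The upper bounds on complexity come from condition (1). Part (i) of the next proposition is essentially due to Dybvig & Ross (1982). Part (ii) is a density statement of the type introduced by Arrow, Barankin, & Blackwell (1953). Both are proved in Appendix A.1. Let $\bar t=1+\max_{i,j}r_{ij}$.

**Proposition 1.** *(i) Portfolio $\lambda$ is SSD-efficient if and only if (1) holds for some $y>0$ such that $r_i^\lambda<r^\lambda_{i'}$ implies $y_i>y_{i'}$.*

*(ii) Let $d\ge3$. The portfolios for which (1) holds with*

$$y_i=(\bar t-r_i^\lambda)^{d-2}+\sum_{q=1}^m\theta_q\max\{t_q-r^\lambda_i,0\}^{d-2}$$

*for some $\theta\in\mathbb R^m_+$ and $t\in\mathbb R^m$ form a dense subset of $\Lambda_E(U^d)$.*

Once the support of $\lambda$ and the ordering of its returns are guessed, the conditions in (i) are linear. The conditions in (ii) become polynomial when each maximum is given its own variable. By density, they suffice to decide whether a weight can be positive.

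If $m$ and $d$ are fixed, the hyperplanes $t_q=r_i^\lambda$ divide the space of $(\lambda,\theta,t)$ into polynomially many cells. On each cell, (ii) is a system of bounded degree in $3m$ variables, for which quantifier elimination takes polynomial time (Basu, Pollack, & Roy, 2006). We have thus obtained the following.

**Corollary 1.** *$\mathrm{Some}(U^2)$ is in NP and $\mathrm{All}(U^2)$ is in coNP. For fixed $d\ge3$, $\mathrm{Some}(U^d)$ is in $\exists\mathbb R$. If $m$ is also fixed, the infimum and supremum of each weight over $\Lambda_E(U^d)$ are algebraic numbers that can be computed exactly in polynomial time.*

## 4. Efficient frontiers that solve systems of inequalities

### 4.1. Construction of the market

Let $Z=\{z\in\mathbb R^k_+\mid\sum_lz_l\le1\}$, with vertices $z^0=0$ and the unit vectors $z^1,\dots,z^k$. Put $h(z)=1-\sum_lz_l$. We encode a system

$$X_i(z)Y_i(z)<W_i(z),\qquad i=1,\dots,I,\tag{2}$$

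in which $X_i,Y_i,W_i$ are affine functions and $I\geq1$.

The idea is as follows. Take two triples of states, where the consecutive gaps between returns are $A,C$ in the first triple and $B,D$ in the second. Offer two trades, each of which narrows the lower gap of one triple and widens the upper gap of the other. If $AB>CD$, some mixture of the trades appeals to every prudent investor, since it shifts risk upwards within both triples (cf. Menezes, Geiss, & Tressler, 1980). If $AB<CD$, a suitable investor rejects both trades. We let the gaps depend on the portfolio, and make the trades available to anyone who holds a particular asset.

*States.* There are $N=2I+k+2$ *levels* $1,\dots,N$. Each level $c\le2I$ has three states $(c,1),(c,2),(c,3)$. The levels $p_l=2I+1+l$, $l=0,\dots,k$, and the level $N$ have one state each. The vector $x^0$ assigns to each state its level. Define

$$f_\theta(x)=\sum_{q=1}^{2N}\theta_q2^{-qx},\qquad f=f_{(1,\dots,1)},\qquad s_c=-f'(c)/\ln2 .$$

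The numbers $f(c)$ and $s_c$ are positive and rational.

*Gaps.* For a parameter $\rho\in(0,1)$, define the affine functions

$$A_i=1+\rho X_i,\quad B_i=1+\rho Y_i,\quad C_i=1,\quad D_i=1+\rho(X_i+Y_i)+\rho^2(W_i-h).$$

We take $\rho$ so small that they lie in $[\frac12,2]$ on $Z$. They satisfy

$$C_iD_i-A_iB_i=\rho^2(W_i-h-X_iY_i).\tag{3}$$

For $l=0,\dots,k$, let $v_l\in\mathbb R^n$ have entries $(0,A_i,A_i+C_i)$ on level $2i-1$ and $(0,B_i,B_i+D_i)$ on level $2i$, all evaluated at $z^l$. Its only other non-zero entries are on levels $p_l$ and $N$. They are determined by requiring that the entries of $v_l$ sum to zero and that $f(x^0)^Tv_l=0$. The entry on level $p_l$ is then $-\kappa_l$, where

$$\kappa_l=\sum_{i:\,x^0_i\le2I}v_{l,i}\,\frac{f(x_i^0)-f(N)}{f(p_l)-f(N)}\ge1 .$$

Write $v(z)=h(z)v_0+\sum_{l\ge1}z_lv_l$. The gaps of $v(z)$ on levels $2i-1$ and $2i$ are $A_i(z),C_i(z)$ and $B_i(z),D_i(z)$.

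*Trades.* For $y\in\mathbb R^n$ and $c\le2I$, put $\beta_c^-=(y_{c,1}-y_{c,2})/s_c$ and $\beta_c^+=(y_{c,2}-y_{c,3})/s_c$. Define vectors $\delta_1,\dots,\delta_{2I}$ by

$$y^T\delta_{2i-1}=\beta^-_{2i-1}-\beta^+_{2i},\qquad y^T\delta_{2i}=\beta^-_{2i}-\beta^+_{2i-1}.\tag{4}$$

*Assets.* For parameters $\varepsilon,\eta>0$, the market consists of

- a *base asset* with returns $x^0$,
- assets $l=0,\dots,k$ with returns $x^0+\varepsilon v_l$, and
- $2I$ *substitutes* for asset 0, with returns $x^0+\varepsilon(v_0+\eta\delta_c)$.

All these assets have the same mean. Their returns are linearly independent, since $v_l$ is the only one of the vectors $v_0,\dots,v_k,\delta_1,\dots,\delta_{2I}$ that is non-zero on level $p_l$, and $\delta_c$ is the only trade that involves state $(c,1)$.

If a portfolio has total weight $H>0$ outside the base asset, let $z(\lambda)=(\lambda_1,\dots,\lambda_k)/H\in Z$.

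**Proposition 2.** *The parameters $\rho,\eta,\varepsilon$ can be chosen so that the following holds for every prudent class $U$.*

*(i) If $\lambda\in\Lambda_E(U)$ and $\lambda_0>0$, then $z(\lambda)$ solves (2).*

*(ii) Let $z\in Z$ and $\sigma\in(0,1]$ satisfy $X_i(z)Y_i(z)+h(z)+\sigma\le W_i(z)$ for all $i$. Then the portfolio with weight $\sigma h(z)$ on asset 0, $\sigma z_l$ on asset $l\ge1$, and $1-\sigma$ on the base asset is $U$-efficient.*

*If (2) has rational coefficients, the market is rational and can be computed in polynomial time.*

The proof is in Appendix A.2. Part (i) uses only the convexity of marginal utility. Holdings of substitutes distort the gaps, but the distortion is proportional to $h$ and is absorbed by the term $h$ in (3). Part (ii) finds a marginal utility $f_\theta$ with $\theta>0$ by interpolation. This is why one market serves all prudent classes at once.

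### 4.2. Universality

Systems of the form (2) can express arbitrary strict polynomial inequalities. Consider inequalities $P(\xi)>0$ in variables $\xi\in(0,1)^p$. For each occurrence of a monomial $\xi_{i_1}\cdots\xi_{i_q}$, introduce variables $a_1,\dots,a_q\in(0,1)$, put $a_0=1$, and replace the monomial by $a_q$. Require $a_j<a_{j-1}\xi_{i_j}$ for all $j$ if its coefficient is positive, and $a_j>a_{j-1}\xi_{i_j}$ if it is negative.

The new system implies the old one. Conversely, every solution of the old system extends to the new one by taking the $a_j$ close to the partial products. All the new inequalities, including the bounds on the variables, have the form (2).

Suppose there are now $k-1$ variables. Divide them by $2k$ to obtain $z_1,\dots,z_{k-1}$, and add a variable $z_k$ that occurs in no inequality. In any solution, $z_k$ can be chosen to make $h(z)$ positive and arbitrarily small. Proposition 2(ii) then applies with a small $\sigma$. This proves the following lemma.

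**Lemma 3.** *Let $V\subseteq(0,1)^p$ be the solution set of finitely many strict polynomial inequalities. There are a market and a number $k$ such that, for every prudent class $U$,*

$$\{\,2k\,(z_1(\lambda),\dots,z_p(\lambda))\mid\lambda\in\Lambda_E(U),\ \lambda_0>0\,\}=V .$$

*For rational polynomials of bounded degree, the market can be computed in polynomial time.*

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities.

**Theorem 1.** *Let $V$ be any relatively open semialgebraic subset of $\{\pi\in\mathbb R^p\mid\pi>0,\ \sum_l\pi_l=1\}$. There is a market with linearly independent asset returns such that, for every prudent class $U$,*

$$\left\{\frac{(\lambda_1,\dots,\lambda_p)}{\lambda_1+\dots+\lambda_p}\ \middle|\ \lambda\in\Lambda_E(U),\ \lambda_0>0\right\}=V .$$

*Proof.* The set of $\xi\in(0,1)^p$ with $\xi/\sum_l\xi_l\in V$ is open and semialgebraic. By the finiteness theorem (Bochnak, Coste, & Roy, 1998, Theorem 2.7.2), it is a finite union of sets defined by strict polynomial inequalities. By distributivity it is also a finite intersection of sets $\{\max_jP_j(\xi)>0\}$. Now $\max_jP_j(\xi)>0$ holds if and only if $\sum_ja_jP_j(\xi)>0$ for some $a_j\in(0,1)$. Apply Lemma 3 to the resulting system in $(\xi,a)$. ∎

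For instance, the efficient portfolios that contain asset 0 may mix three other assets in proportions that fill an annulus, or any given number of disjoint discs.

## 5. Complexity of asset-level recommendations

The hardness statements in Theorems 2–4 hold even when the asset returns are linearly independent.

### 5.1. Assets included in some efficient portfolio

**Theorem 2.** *$\mathrm{Some}(U^2)$ is NP-complete. For every prudent class $U$, $\mathrm{Some}(U)$ is $\exists\mathbb R$-hard. For every fixed $d\ge3$, $\mathrm{Some}(U^d)$ is $\exists\mathbb R$-complete.*

*Proof.* The upper bounds are in Corollary 1, and NP-hardness for SSD follows from Theorem 3 below. Solvability of strict polynomial inequalities of bounded degree is $\exists\mathbb R$-hard (Schaefer & Štefankovič, 2017; see also the proofs of Propositions 3.2 and 3.5 in Matoušek, 2014). Substitute $(2\xi_i-1)/\xi_0$ for the $i$th variable and clear denominators. The result is solvable in the open unit cube if and only if the original system is solvable. Now apply Lemma 3. ∎

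Solvability of mixed-integer linear constraints is in NP. Hence, unless $\mathrm{NP}=\exists\mathbb R$, no such system computable in polynomial time can express even the statement that some TSD-efficient portfolio contains a given asset. This accounts for the difficulty of extending Longarela's (2016) formulation.

The weight of asset 0 in this reduction may be extremely small. The next theorem shows that ignoring small weights does not make the problem tractable.

**Theorem 3.** *Let $U$ be $U^2$ or a prudent class, and fix a rational $\alpha\in(0,1)$. It is NP-hard to distinguish markets in which $\lambda_0=0$ for all $\lambda\in\Lambda_E(U)$ from markets in which $\lambda_0\ge1-\alpha$ for some $\lambda\in\Lambda_E(U)$.*

*Proof.* The case of SSD is in Appendix A.3. For a prudent class, take a 3-SAT formula with $k$ variables and put $\xi_l=kz_l/\alpha$. Give a positive literal the value $\xi_l$ and a negative literal the value $1-\xi_l$. Let (2) consist of

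$$32\,\xi_l(1-\xi_l)<2,\qquad 0<4(\ell_1+\ell_2+\ell_3)-2$$

for every variable $l$ and every clause with literal values $\ell_1,\ell_2,\ell_3$.

A satisfying assignment has slack at least 2 in each inequality and has $h\ge1-\alpha$. Proposition 2(ii) with $\sigma=1$ gives an efficient portfolio with $\lambda_0\ge1-\alpha$.

Conversely, an efficient portfolio with $\lambda_0>0$ gives a solution of the system. In it no literal has a value in $[\frac18,\frac78]$, and every clause has a literal with value above $\frac16$. Rounding therefore gives a satisfying assignment. ∎

### 5.2. Assets included in all efficient portfolios

Here the trades must become available to investors who do *not* hold a given asset. We attach a common noise to the substitutes and let that asset be the only hedge against it. An investor who omits the hedge must then hold no substitutes, and must also decline every hedged purchase of one. The details are in Appendices A.3 and A.4.

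**Theorem 4.** *$\mathrm{All}(U^2)$ is coNP-complete. The complement of $\mathrm{All}(U^3)$ is $\exists\mathbb R$-hard.*

### 5.3. Decreasing absolute risk aversion

Tarski asked whether the first-order theory $T_{\exp}$ of $(\mathbb R,+,\cdot,<,\exp)$ is decidable. Macintyre & Wilkie (1996) proved that it is if Schanuel's conjecture holds (see also Berarducci & Gallinaro, 2026). To our knowledge the question remains open without such a hypothesis.

**Theorem 5.** *$\mathrm{Some}(U^{\rm DARA})$ is decidable if and only if $T_{\exp}$ is decidable.*

Appendix A.5 contains the proof. Two further substitutes force a DARA investor who holds asset 0 to have nearly exponential marginal utility on a group of states. Other substitutes then test inequalities between sums of exponentials, and we show that such tests suffice to decide $T_{\exp}$.

## 6. Implications and conclusions

The results reveal an asymmetry in methods that generate a finite sample of efficient portfolios. An asset that appears in the sample is certainly admissible, but absence from the sample can be badly misleading. Unless $\mathrm P=\mathrm{NP}$, every deterministic polynomial-time generator of efficient portfolios fails, in some market, to show an asset that receives at least 99% of the capital in an efficient portfolio. Excluding an asset thus calls for a separate certificate. Proposition 1 provides one, in polynomial time when the number of assets and the order $d\ge3$ are fixed.

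These are worst-case results, and they do not imply that the empirical findings of Liesiö et al. (2023) are wrong. The markets built for prudent classes contain nearly identical assets whose returns require polynomially many digits. The results also concern divisible assets, and do not cover binary project selection.

Several questions remain for future research. We have not shown that the complement of $\mathrm{All}(U^3)$ belongs to $\exists\mathbb R$. For utilities with completely monotone derivative we have only lower bounds. It would also be valuable to find conditions on returns that are met by market data and allow exclusion to be certified quickly among many assets.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

A vector $y$ as in (i) consists of supergradients of some strictly concave increasing function. A vector as in (ii) is proportional to $u'(r^\lambda)$ for $u=u^d_{\bar t}+\sum_q\theta_qu^d_{t_q}$. In both cases $\lambda$ is efficient by Lemma 1(iii).

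Conversely, let $\lambda\in\Lambda_E(U^d)$ with $d\ge2$. Put $u_0=u_{\bar t}^{\max\{d,3\}}$ and $G_u(x)=\mathbb Eu(x)-\mathbb Eu(r^\lambda)$. Enumerate the positive rationals as $a_1,a_2,\dots$. By the minimax theorem, the function $G_{u_0}(x)/q+G_u(x)$ has a saddle point $(x^q,u_q)$, where $x\in r\Lambda$ maximizes and $u\in\mathrm{conv}\{u^d_{a_1},\dots,u^d_{a_q}\}$ minimizes. The value is non-negative, since $x=r^\lambda$ is available. Hence $x^q$ is optimal for the utility $u_0+qu_q$, and

$$G_{u^d_{a_p}}(x^q)\ge-G_{u_0}(x^q)/q\qquad\text{for } p\le q .$$

Every limit point of $(x^q)$ therefore weakly dominates $r^\lambda$, and equals $r^\lambda$ by Lemma 1(i). By Hoffman's (1952) error bound for linear systems, there are portfolios $\lambda^q\to\lambda$ with $r\lambda^q=x^q$.

For $d\ge3$, condition (1) depends on $y$ only through $r^Ty\in\mathbb R^m$. By Carathéodory's theorem for cones, $qu_q$ can be replaced by a non-negative combination of $m$ functions $u_t^d$ without changing this vector. This proves (ii).

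For $d=2$, each $\lambda^q$ has a vector $y$ as in (i), by strict concavity. Pass to a subsequence on which the support and the ordering of returns are constant. The vector $y$ of any of its members then also works for $\lambda$. ∎

### A.2. Proof of Proposition 2

The letter $K$ denotes constants that may change from line to line. They depend on the system (2), but not on $\rho,\eta,\varepsilon,z,\sigma$. For rational data they have polynomially many digits, as they arise from explicit sums and from the inverse of a rational matrix of polynomial size. All parameters can therefore be computed in polynomial time. Let $\Delta=\max_c\|\delta_c\|$. We choose $\rho$ first, then $\eta\le\rho^2/(100\Delta)$, and finally $\varepsilon$, which is in particular so small that all returns are positive.

*Part (i).* By Lemma 1(ii), $\lambda\in\Lambda_E(U^3)$. Put $z=z(\lambda)$ and $h=h(z)$. Asset 0 and its substitutes have total weight $Hh>0$, so

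$$r^\lambda=x^0+\varepsilon H\,(v(z)+\omega),\qquad\|\omega\|\le\eta\Delta h .$$

Since $\lambda_0>0$, all the $\delta_c$ are feasible directions. Lemma 2 gives $u\in U^3$ and

$$\tilde x=x^0+\varepsilon H\,(v(z)+\tilde\omega),\qquad\|\tilde\omega\|\le2\eta\Delta h,\tag{5}$$

such that $y=u'(\tilde x)$ makes the expressions in (4) negative.

Fix $i$ and omit it from the gaps. Let $\tilde A,\tilde C$ and $\tilde B,\tilde D$ be the gaps of $\tilde x$ on levels $2i-1$ and $2i$, divided by $\varepsilon H$. They differ from $A,C,B,D$ by at most $\rho^2h/25$, so they are positive. Since $u'$ is non-increasing, (4) gives

$$0\le\beta^-_{2i-1}<\beta^+_{2i},\qquad0\le\beta^-_{2i}<\beta^+_{2i-1}.$$

Since $u'$ is convex, $\beta^-_{2i-1}/\tilde A\ge\beta^+_{2i-1}/\tilde C$ and $\beta^-_{2i}/\tilde B\ge\beta^+_{2i}/\tilde D$. Hence

$$\frac{\tilde A\tilde B}{\tilde C\tilde D}\le\frac{\beta^-_{2i-1}\beta^-_{2i}}{\beta^+_{2i-1}\beta^+_{2i}}<1.\tag{6}$$

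The gaps $A,B,C,D$ are at most 2, so removing the tildes changes each product by at most $\rho^2h/5$. By (3), $W_i-h-X_iY_i>-2h/5$. Thus $X_iY_i<W_i$.

*Part (ii).* Put $t=\varepsilon\sigma$. The portfolio has returns $x=x^0+tv(z)$. Let $\gamma_{2i-1}=(B_i+D_i)/2$ and $\gamma_{2i}=(A_i+C_i)/2$, evaluated at $z$, and let $\gamma_c=1$ for $c>2I$. Consider the following $2N$ linear equations in $\theta$:

$$\begin{aligned}f_\theta(c)&=f(c)&&\text{for all levels }c\notin\{p_0,\dots,p_k\},\\ f_\theta(x)^Tv_l&=0&&\text{for }l=0,\dots,k,\\ f'_\theta(c)&=\gamma_cf'(c)&&\text{for all levels }c.\end{aligned}\tag{7}$$

The map $\theta\mapsto(f_\theta(c),f_\theta'(c)/\ln2)_{c\le N}$ is rational and invertible. Indeed, $2^xf_\theta(x)$ is a polynomial of degree less than $2N$ in $2^{-x}$, so it cannot have $N$ double roots unless $\theta=0$.

At $t=0$, the second line of (7) determines $f_\theta(p_l)$ from the first, because $\kappa_l\ge1$. The coefficient matrix at $t=0$ thus has an inverse of norm at most $K$. If in addition all $\gamma_c=1$, the solution is $\theta=(1,\dots,1)$. The actual matrix differs from this one by at most $Kt$, and the actual right-hand side by at most $K\rho$. For sufficiently small $\rho$ and $\varepsilon$, system (7) therefore has a solution $\theta\in[\frac12,\frac32]^{2N}$.

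Let $u\in U^{\exp}$ have derivative $f_\theta$, and put $y=u'(x)$. By (7), the base asset and the assets $0,\dots,k$ have the same value of $y^Tr_j$. The choice of $\gamma$ gives

$$\gamma_{2i-1}A_i-\gamma_{2i}D_i=\gamma_{2i}B_i-\gamma_{2i-1}C_i=-\tfrac12(C_iD_i-A_iB_i).$$

For $c\in\{2i-1,2i\}$, Taylor's theorem now yields

$$\left|\,y^T\delta_c+\tfrac{t\ln2}{2}(C_iD_i-A_iB_i)\right|\le Kt^2.\tag{8}$$

By (3), $C_iD_i-A_iB_i\ge\rho^2\sigma$. So $y^T\delta_c\le t\sigma(K\varepsilon-\frac12\rho^2\ln2)$, which is negative for small $\varepsilon$. The substitutes therefore have lower values of $y^Tr_j$. Condition (1) holds, and Lemma 1(iii) applies. ∎

### A.3. Proofs of Theorems 3 and 4 for SSD

Take a 3-SAT formula with $k$ variables and $J$ clauses. We use levels $c=1,\dots,N$ with two states each, in which a portfolio returns $c-\varepsilon g_c$ and $c+\varepsilon g_c$. Each $g_c$ is an affine function of the portfolio weights, and this defines the assets. We choose $\varepsilon$ so that $|\varepsilon g_c|<\frac13$ on $\Lambda$. By concavity, reducing some of the $|g_c|$ without increasing the others is an SSD improvement.

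The $g_c$ depend on variables $\xi\in\mathbb R_+^k$ and $\nu\in\mathbb R_+^J$, which are multiples of asset weights specified below. Literal values are defined as in Section 5.1.

- Each literal of clause $j$, with value $\ell$, has a level with $g_c=\ell-\frac23+\nu_j$.
- Each variable $l$ has two levels, with $g_c=1+\xi_l$ and $g_c=2-\xi_l$.

These functions determine $(\xi,\nu)$. Round $\xi$ by declaring variable $l$ true if $\xi_l>\frac12$. We need two facts.

(a) If the rounded assignment violates clause $j$ and $\nu_j\le\frac1{12}$, the three $g_c$ of that clause are negative. Raising $\nu_j$ slightly is then an improvement.

(b) Suppose $\xi\in\{0,1\}^k$ satisfies the formula and $\nu=0$. Put $b_c=3$ on the levels of true literals and $b_c=-1$ on those of false literals. On the two levels of variable $l$, choose positive $b_c$ such that the coefficient of $\xi_l$ in $\sum_cb_cg_c$ vanishes. Give the two states of level $c$ the values $y=L(N+1-c)\pm b_c$, in this order. Each $b_c$ has the sign of $g_c$, so for large $L$ the vector $y$ is positive and ordered as in Proposition 1(i). As a function of the portfolio, $y^Tr^\lambda$ equals a constant minus $2\varepsilon\sum_cb_cg_c$. It is independent of $\xi$ and decreasing in each $\nu_j$.

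*Theorem 3.* Use assets $0,\dots,k$ and one asset for each clause. Let $\xi_l=k\lambda_l/\alpha$, and let $\nu_j$ be one twelfth of the weight of clause asset $j$. If an efficient portfolio has $\lambda_0>0$, every $\nu_j$ can be raised, so the formula is satisfiable by (a). If the formula is satisfiable, (b) gives an efficient portfolio with $\lambda_0\ge1-\alpha$.

*Theorem 4.* Add an asset $*$ and a level with $g_c=\sum_j\nu_j-\nu_*$. Now let $(\xi,\nu,\nu_*)$ be $M$ times the weights of the assets other than asset 0, where $M>k$ is chosen below. If the formula is satisfiable, (b) with $b_c=0$ on the new level gives an efficient portfolio that omits asset $*$.

Conversely, take an efficient portfolio with $\nu_*=0$. Consider the polyhedron of all $(\xi',\nu')\ge0$ at which each $g_c$ has the same weak sign as in this portfolio, treating zero as positive. Write $(\xi,\nu)=a+a'$, where $a$ is a convex combination of its vertices and $a'\ge0$ is a recession direction. The point $a$ also defines a feasible portfolio, and every $|g_c|$ is weakly smaller there. Lemma 1(i) forces $a'=0$.

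By Cramer's rule, we can choose $M$ with polynomially many digits to exceed the coordinate sum of every vertex of every such polyhedron. Then $\lambda_0>0$, so every variable can be raised. If $\nu\ne0$, raising $\nu_*$ is an improvement, so $\nu=0$. Raising $\nu_j$ and $\nu_*$ equally leaves the new level unchanged. By (a), the formula is satisfiable. Membership in coNP is in Corollary 1.

In both markets all assets have the same mean and the returns determine the weights. The asset returns are therefore linearly independent. ∎

### A.4. Proof of Theorem 4 for TSD

It is $\exists\mathbb R$-hard to decide whether equations of the forms $a=1$, $a+b=c$ and $ab=1$ in $k$ variables have a common solution in $[\frac12,2]^k$ (Abrahamsen, Adamaszek, & Miltzow, 2022). After division of the variables by $2k$, this is a system $X_iY_i\le W_i$ on $Z$. Construct $v_l$ and $\delta_c$ as in Section 4.1, but omit $h$ from $D_i$. The system then reads $A_iB_i\le C_iD_i$.

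Add two pairs of states, on which $x^0$ equals $\frac13$ and $\frac23$ and on which all $v_l$ and $\delta_c$ vanish. Let $w_1$ and $w_2$ equal $(-\frac1{10},\frac1{10})$ on the first and the second pair, respectively, and zero elsewhere. The base asset now has returns $x^b=x^0-w_1/2$. The other assets have returns

$$x^b+w_1+\varepsilon v_l\ \ (\text{assets }l=0,\dots,k),\qquad x^b+w_2+\varepsilon\delta_c\ \ (\text{substitutes}),\qquad x^b-w_2\ \ (\text{asset }*).$$

These returns and $x^b$ are linearly independent. We show that some TSD-efficient portfolio omits asset $*$ if and only if the system is solvable.

Let $\lambda$ be such a portfolio. Let $H=\sum_{l=0}^k\lambda_l$, and let $\mu$ be the total weight of the substitutes. On the new states, the returns are $x^0+(H-\frac12)w_1+\mu w_2$.

Suppose that one of the new pairs has a gap of at least $\frac1{40}$. Suppose also that a feasible direction has the form $w+\varepsilon a$, where $w\in\{\pm w_1,\pm w_2\}$ narrows that gap and $a\in\{\pm v_l,\pm\delta_c\}$. For $u\in U^3$ and $\tilde x$ close to $r^\lambda$, let $S\geq0$ be the absolute slope of the chord of $u'$ across the pair. Then $u'(\tilde x)^Tw\ge S/1000$. By convexity, $u'$ is $S$-Lipschitz above the pair. Since the entries of $a$ sum to zero, $|u'(\tilde x)^Ta|\le KS$. For small $\varepsilon$ this contradicts Lemma 2.

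Applied to shifts of weight into the base asset, this argument gives $H\le\frac34$ and $\mu\le\frac18$. So the base asset is held. Applied to a shift from the base asset to asset 0, it gives $H\ge\frac14$.

Moreover $\mu=0$, since otherwise a shift from the base asset to asset $*$ narrows the second pair and changes nothing else. Finally, each $\delta_c$ is a feasible direction, obtained by buying equal amounts of substitute $c$ and asset $*$ out of the base asset. The derivation of (6), with $\zeta\to0$, shows that $z=(\lambda_1,\dots,\lambda_k)/H$ satisfies $A_iB_i\le C_iD_i$ for all $i$.

Conversely, let $z$ be a solution. Put weight $\frac12$ on the base asset, $h(z)/2$ on asset 0 and $z_l/2$ on asset $l$. The returns are $x=x^0+tv(z)$ with $t=\varepsilon/2$. Solve (7) with each $f_\theta(x_i)$ replaced by the value at $x_i$ of the tangent to $f_\theta$ at $x_i^0$. The same perturbation bound gives $\theta\in[\frac12,\frac32]^{2N}$.

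Let $u'$ be the maximum of zero and the tangents to $f_\theta$ at $1,\dots,N$. Then $u\in U^3$. Both $f_\theta$ and $f_\theta''$ are at least $1/K$ on $[0,N+1]$. Hence, for small $\varepsilon$, $u'$ equals the tangent at $c$ on all feasible returns of level $c$, and $u$ is strictly concave on the range of returns.

For $y=u'(x)$ we have $y^Tv_l=0$. We also have $y^Tw_1=y^Tw_2=0$, because both new pairs are tied. Estimate (8) holds with zero on the right-hand side, so $y^T\delta_c\le0$. Thus (1) holds and the portfolio is efficient. ∎

### A.5. Proof of Theorem 5

*Decidability of $T_{\exp}$ suffices.* We reduce to piecewise exponential marginal utilities, in the spirit of Vickson (1975). Let $u\in U^{\rm DARA}$, and consider an interval between two consecutive values among the returns of two portfolios. On it, $\log u'$ lies between its chord and the maximum of its one-sided tangents at the endpoints. Move the break point of the latter function vertically towards the chord. At some stage we obtain a convex two-piece linear function whose exponential has the same integral as $u'$.

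These replacements keep the endpoint values, and their slopes lie between the original endpoint slopes. Together, and extended linearly outside, they define a DARA utility that agrees with $u$ at all the returns and whose log-derivative is linear on each of at most $4n$ pieces. Such utilities form a finite-dimensional family definable with $\exp$. Hence $\mathrm{Some}(U^{\rm DARA})$ translates effectively into a sentence about $(\mathbb R,+,\cdot,<,\exp)$.

For the converse, assume that $\mathrm{Some}(U^{\rm DARA})$ is decidable.

*Step 1: sums of exponentials.* We show that one can decide the solvability of any finite system of strict polynomial inequalities and inequalities

$$\sum_qc_{jq}2^{E_{jq}}<0.\tag{9}$$

Here the $E_{jq}$ are affine, all coefficients are rational, $c_{jq}\neq0$, and the variables range over bounded open rational intervals.

Rescale the variables and transform the polynomial inequalities as in Section 4.2, including the unused variable $z_k$. Choose a positive integer $L$ with $|E_{jq}|\le L$ on $Z$. Put $Q=2^{6L}$ and $P_{jq}=\frac12-E_{jq}/(6L)\in[\frac13,\frac23]$. Then (9) becomes $\sum_qc_{jq}Q^{-P_{jq}}<0$.

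Add to the market of Section 4.1 a group of states on which $x^0=\frac12$. It consists of four *anchors*, with positions $-1,0,1,2$, and one state for each pair $(j,q)$, with position

$$\pi_{jq}(z)=P_{jq}(z)-\operatorname{sgn}(c_{jq})\,h(z)/4\in[\tfrac1{12},\tfrac{11}{12}].$$

Extend each $v_l$ by $\chi$ times these positions at $z^l$, where $\chi>0$ is a new parameter. Add a substitute for each of the new trades given by

$$y^T\delta=y_{(-1)}-Qy_{(0)},\qquad y^T\delta=Qy_{(2)}-y_{(1)},\qquad y^T\delta=\sum_qc_{jq}y_{jq},\tag{10}$$

where indices in parentheses refer to anchors. These trades have disjoint supports. Include them in $\Delta$, and require also that $\eta\le\chi/(48\Delta)$.

Suppose that a DARA-efficient portfolio has $\lambda_0>0$. Lemma 2 gives $u\in U^{\rm DARA}$ and $\tilde x$ as in (5) for which (4) and (10) are negative. Inequalities (2) follow as in Appendix A.2.

Consider the convex function $\psi(s)=\log_Qu'(\frac12+\varepsilon H\chi s)$. In the coordinate $s$, each new state of $\tilde x$ is within $h/24$ of its position. By (10), $\psi$ falls by less than 1 between the first two anchors, and by more than 1 between the last two. Between the middle anchors, its slope therefore lies in $[-(1-h/12)^{-1},-(1+h/12)^{-1}]$. It follows that

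$$\left|\log_Q(y_{jq}/y_{(0)})+\pi_{jq}\right|\le\frac{h/6}{1-h/12}<\frac h4 .$$

By the definition of $\pi_{jq}$, we get $c_{jq}Q^{-P_{jq}}\le c_{jq}y_{jq}/y_{(0)}$. Summing over $q$ and using (10) gives (9).

Conversely, take a solution of the system. Adjust $z_k$ so that $h>0$ is small enough that $\sum_qc_{jq}Q^{-\pi_{jq}}<0$ for all $j$ and the hypothesis of Proposition 2(ii) holds for some $\sigma$. Use the portfolio given there, and put $t=\varepsilon\sigma$ and $a=\frac12+2t\chi$. Define

$$u'(x)=f_\theta(x)\ \text{ for }x\ge a,\qquad u'(x)=f_\theta(a)\,Q^{(a-x)/(t\chi)}\ \text{ for }x\le a .$$

On a new state with position $\pi$, the marginal utility is $f_\theta(a)Q^{2-\pi}$. This is linear in $\theta$, with coefficients bounded independently of $t$ and $\chi$. Using $u'$ in the second line of (7) thus changes the coefficient matrix by at most $K\chi$. For small $\chi$, the solution is still in $[\frac12,\frac32]^{2N}$.

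For small $\varepsilon$, the slope of $\log u'$ increases at $a$, because $-f_\theta'/f_\theta\le2N\ln2$. So $u\in U^{\rm DARA}$, and $u$ is strictly concave. The first two expressions in (10) vanish, the others are negative, and (8) is unchanged. Hence (1) holds, and an efficient portfolio contains asset 0.

*Step 2: exponential polynomials.* We show that one can decide whether a given $G\in\mathcal E_p=\mathbb Z[x_1,\dots,x_p,\exp x_1,\dots,\exp x_p]$ is positive somewhere in a given bounded open rational box.

For $a>0$ we have $1-2^{-a}<a\ln2<2^a-1$, and the three quantities are asymptotically equal as $a\to0$. With $a,b$ ranging over $(0,1)$, this gives

$$\begin{aligned}2^\xi>t&\iff\exists a,b:\ b>ta\ \text{ and }\ 2^\xi-2^{\xi-a}>2^b-1,\\ 2^\xi<t&\iff\exists a,b:\ b<ta\ \text{ and }\ 2^{\xi+a}-2^\xi<1-2^{-b},\\ \ln2>t&\iff\exists a:\ 2^{-a}<1-ta,\\ \ln2<t&\iff\exists a:\ 2^a<1+ta.\end{aligned}$$

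The first two lines remain valid when $\xi$ is affine and $t$ is polynomial in other variables. So all four conditions can be expressed by the systems of Step 1.

Substitute $x=\xi\ln2$, with $\xi$ in a suitable bounded box. The box constraints and $G>0$ become inequalities $P(\xi,\ln2,2^{\xi_1},\dots,2^{\xi_p})>0$ with rational polynomials $P$. They hold if and only if there are $s\in(0,1)$ and $t_0,\dots,t_p$ with

$$|t_0-\ln2|<s,\qquad|t_i-2^{\xi_i}|<s\ \ (i\geq1),\qquad P(\xi,t)>L's\ \text{ for each }P.$$

Here $L'$ is a computable Lipschitz constant of these polynomials on the relevant bounded region. Step 1 decides this system.

*Step 3: from strict inequalities to $T_{\exp}$.* We use two unconditional results.

- If $G\in\mathcal E_p$ has a real zero, then one of its zeros is a zero with non-singular Jacobian of some $F\in\mathcal E_p^{\,p}$ (Wilkie, 1996, Theorem 5.1).
- $T_{\exp}$ is axiomatized by a recursive set of sentences together with its existential sentences (Macintyre & Wilkie, 1996).

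Each existential sentence is effectively equivalent to the existence of a real zero of some $G\in\mathcal E_p$. A complete theory with recursively enumerable axioms is decidable. It therefore suffices to give a procedure that halts exactly when $G$ has a real zero.

Enumerate all $F\in\mathcal E_p^{\,p}$, rational matrices $\Gamma$, and closed rational cubes $\mathcal B$ with centre $b$ and radius $\varrho$. For all of them in parallel, try to verify by interval arithmetic that

$$\max_{x\in\mathcal B}\|\mathrm{Id}-\Gamma\,DF(x)\|<\tfrac12,\qquad\|\Gamma F(b)\|<\varrho/2 .$$

If this succeeds, $\Gamma$ is invertible and $x\mapsto x-\Gamma F(x)$ contracts $\mathcal B$ into its interior. Its fixed point $x^*$ is the only zero of $F$ in $\mathcal B$, and $\|x-x^*\|\le2\|\Gamma F(x)\|$ on $\mathcal B$. We can thus compute an integer $C$ such that $(G(x)-G(x^*))^2\le C\sum_iF_i(x)^2$ on $\mathcal B$.

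Consequently, $G(x^*)=0$ if and only if $G^2-C\sum_iF_i^2$ is nowhere positive in the interior of $\mathcal B$. Step 2 decides this, and we halt if $G(x^*)=0$.

Every non-singular zero $x^*$ of $F$ is reached by the enumeration: take $\Gamma$ close to $DF(x^*)^{-1}$, then $\varrho$ small, and then $b$ close to $x^*$. By Wilkie's result, the procedure halts exactly when $G$ has a real zero. ∎

## References

Abrahamsen, M., Adamaszek, A., & Miltzow, T. (2022). The art gallery problem is ∃ℝ-complete. *Journal of the ACM, 69*(1), Article 4.

Arrow, K., Barankin, E., & Blackwell, D. (1953). Admissible points of convex sets. In *Contributions to the theory of games II* (pp. 87–91). Princeton University Press.

Basu, S., Pollack, R., & Roy, M.-F. (2006). *Algorithms in real algebraic geometry* (2nd ed.). Springer.

Berarducci, A., & Gallinaro, F. (2026). On the elementary theory of the real exponential field. arXiv:2603.08365.

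Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Springer.

Caballé, J., & Pomansky, A. (1996). Mixed risk aversion. *Journal of Economic Theory, 71*(2), 485–513.

Dybvig, P., & Ross, S. (1982). Portfolio efficient sets. *Econometrica, 50*(6), 1525–1546.

Hadar, J., & Russell, W. (1969). Rules for ordering uncertain prospects. *American Economic Review, 59*(1), 25–34.

Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards, 49*(4), 263–265.

Kuosmanen, T. (2004). Efficient diversification according to stochastic dominance criteria. *Management Science, 50*(10), 1390–1406.

Levy, H. (1992). Stochastic dominance and expected utility: Survey and analysis. *Management Science, 38*(4), 555–593.

Liesiö, J., Kallio, M., & Argyris, N. (2023). Incomplete risk-preference information in portfolio decision analysis. *European Journal of Operational Research, 304*(3), 1084–1098.

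Lizyayev, A. (2009). Stochastic dominance: Convexity and some efficiency tests. Tinbergen Institute Discussion Paper 2009-112/2.

Longarela, I. (2016). A characterization of the SSD-efficient frontier of portfolio weights by means of a set of mixed-integer linear constraints. *Management Science, 62*(12), 3549–3554.

Macintyre, A., & Wilkie, A. (1996). On the decidability of the real exponential field. In P. Odifreddi (Ed.), *Kreiseliana* (pp. 441–467). A K Peters.

Matoušek, J. (2014). Intersection graphs of segments and ∃ℝ. arXiv:1406.2636.

Menezes, C., Geiss, C., & Tressler, J. (1980). Increasing downside risk. *American Economic Review, 70*(5), 921–932.

Mnëv, N. (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and geometry: Rohlin seminar* (pp. 527–543). Springer.

Post, T. (2003). Empirical tests for stochastic dominance efficiency. *Journal of Finance, 58*(5), 1905–1932.

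Post, T., Fang, Y., & Kopa, M. (2015). Linear tests for decreasing absolute risk aversion stochastic dominance. *Management Science, 61*(7), 1615–1629.

Post, T., & Kopa, M. (2013). General linear formulations of stochastic dominance criteria. *European Journal of Operational Research, 230*(2), 321–332.

Roman, D., Darby-Dowman, K., & Mitra, G. (2006). Portfolio construction based on stochastic dominance and target return distributions. *Mathematical Programming, 108*(2–3), 541–569.

Schaefer, M., & Štefankovič, D. (2017). Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems, 60*(2), 172–193.

Vickson, R. (1975). Stochastic dominance tests for decreasing absolute risk aversion. I. Discrete random variables. *Management Science, 21*(12), 1438–1446.

Whitmore, G. (1970). Third-degree stochastic dominance. *American Economic Review, 60*(3), 457–459.

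Wilkie, A. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society, 9*(4), 1051–1094.

Yamamoto, Y. (2002). Optimization over the efficient set: Overview. *Journal of Global Optimization, 22*, 285–317.
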